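# Length of μ-calculus Facts for Process Synthesis: Polynomial Bounds in Branching and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that two processes have at most $d$ successors per state and action, and differ within $D$ steps. We show that they are distinguished by a closed μ-calculus formula whose length is polynomial in $d$, $D$ and the number of actions. The number of states does not enter, and may be infinite. Polynomial dependence on both $d$ and $D$ is necessary. In particular, with one action and $d=3$, size $\Omega(D^{1/4})$ can be required even when arbitrary alternation and equation systems are allowed. Alternation-free formulae can require length $2^{\Omega(D)}$, with $d=4$ and $O(D)$ actions. As an application, CCS processes with guarded definitions are synthesized up to any given depth from polynomially many facts of polynomial length.

**Keywords:** Process Synthesis, Inductive Inference, Distinguishing Formula, CCS, μ-calculus

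## 1 Introduction

Kimura, Togashi and Shiratori [12] synthesize a finite-state process from *facts*, that is, μ-calculus formulae true of an unknown target. Their algorithm converges because the characteristic formula of the target [9] eventually arrives. That formula describes every state. A concurrent system may have exponentially or infinitely many states, so we ask whether the facts needed to exclude a wrong hypothesis must grow with the state space.

The known constructions do not rule this out. The argument of Hennessy and Milner [11] gives a distinguishing formula of length $d^{O(D)}$, for branching $d\ge2$ and depth $D$. With shared subformulae, size $O(mn)$ [5] and size $O(m\log n)$ [18] have been obtained for $n$ states and $m$ transitions; see also [14]. These bounds can still be exponential in $D$. Without sharing and fixed points, exponential length is unavoidable [7]. Lower bounds with fixed points are obtained in [10] for separating large sets of structures.

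We prove the following.

- Length polynomial in $d$, $D$ and the number of actions suffices, without sharing and with one alternation of ν and μ (Theorem 6).
- For a fixed alphabet, $d\ge3$ and $D\ge\log_2d+3$, the worst-case length is $(d+D)^{\Theta(1)}$ (Corollary 13). The main part is a lower bound in $D$ for arbitrary alternation (Theorem 11).
- If the alphabet may grow, the restriction on nested fixed points in [12] costs an exponential (Theorem 14).

Section 4 turns the upper bound into a synthesis algorithm.

Let $\mathcal A$ be a finite nonempty set of actions. A *process* is a state of a labelled transition system over $\mathcal A$, and $\sim$ is strong equivalence [15]. The relation $\sim_0$ is universal. We have $p\sim_{t+1}q$ if each transition of either process is matched by an equally labelled transition of the other, with targets related by $\sim_t$. A process is *$(d,D)$-bounded* if every state reachable from it in fewer than $D$ steps has at most $d$ successors for each action.

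Formulae are given by
$$f::=\mathbf{tt}\mid\mathbf{ff}\mid x\mid f\vee f\mid f\wedge f\mid\langle a\rangle f\mid[a]f\mid\mu x.f\mid\nu x.f$$
with the usual semantics. Bound variables are named apart. The *length* of a formula is the number of nodes of its syntax tree. A formula is

- *guarded* if a modality separates each variable occurrence from its binder;
- a *νμ-formula* if no μ-variable is free in a subformula $\nu x.f$;
- *alternation-free* if no subformula has both a free μ-variable and a free ν-variable.

Every input admitted by the algorithm of [12] is alternation-free.

**Proposition 1** [11] *Closed formulae without fixed points and of modal depth at most $D$ are invariant under $\sim_D$. For finitely branching processes, $p\sim q$ iff $p\sim_Dq$ for all $D$.* □

Two of the lower bounds hold for a more liberal syntax. A *graph formula* is a finite rooted directed graph. Each node has a natural number as its *priority*, and is labelled $\mathbf{tt}$ or $\mathbf{ff}$ (no child), $\vee$ or $\wedge$ (one or two children), or $\langle a\rangle$ or $[a]$ (one child).

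Its meaning is given by a game on positions (node, state). Eve moves at $\vee$ and $\langle a\rangle$, and Adam at $\wedge$ and $[a]$. Each move goes to a child, and a modal move also follows an $a$-transition. Eve wins at $\mathbf{tt}$, Adam wins at $\mathbf{ff}$, and a player without a move loses. Eve wins an infinite play iff the largest priority seen infinitely often is even. A node is *true* at a state if Eve wins from that position.

A closed formula becomes a graph formula by adding an edge, called a *jump*, from each variable occurrence to its binder. Both count as $\vee$-nodes with one child. Each binder gets a priority larger than all others in its subtree, even for ν and odd for μ. The remaining nodes get priority $0$. Equation systems and shared subformulae are also covered by graph formulae [13].

**Proposition 2** [6] *This translation preserves truth. In the game of any graph formula, every position is won by one of the players, and each player has one positional strategy that wins from all of that player's winning positions.* □

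## 2 Short facts

We first compress behaviour into a short list of definitions, and then express the values of these definitions by one closed formula.

**Definition 3** *A* list *is a sequence $\gamma_1,\dots,\gamma_m$. Each $\gamma_i$ is $\langle a\rangle\theta$ or $[a]\theta$, where $\theta$ is built with $\wedge,\vee$ from $\mathbf{tt}$, $\mathbf{ff}$ and variables $g_l,\bar g_l$ with $l<i$. It defines a set $G_i$ of processes, by reading $g_l$ as $G_l$ and $\bar g_l$ as the complement $\overline{G_l}$. The* size *of the list is the sum of the lengths. The* type *of $p$ is $\{i\mid p\in G_i\}$.* □

The De Morgan dual $\bar\gamma_i$, in which $g_l$ and $\bar g_l$ are also exchanged, defines $\overline{G_i}$.

The next lemma stores a set of successors as in a Bloom filter [3], using the random affine tests of [17]. Hashing is used for a related purpose in [1], with sums over neighbours in place of modalities.

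**Lemma 4** *Let $Q$ be a finite set of $(d,D)$-bounded processes, where $d,D\ge1$. There is a list of size polynomial in $|\mathcal A|$, $d$, $D$ and $\log|Q|$ such that $p,q\in Q$ have the same type iff $p\sim_Dq$.*

**Proof.** Put $\lambda=\lceil D\ln(d+1)+2\ln|Q|\rceil+1$ and $J=8d\lambda$. Choose $b$ with $2d\le2^b<4d$.

We define bit vectors $\varphi_t(p)$ for $0\le t\le D$, with $\varphi_0(p)$ empty. For $1\le t\le D$ and $1\le j\le J$, choose a matrix $M_{t,j}$ with $b$ rows and a vector $c_{t,j}$ of length $b$ over $GF(2)$, uniformly and independently. The vector $\varphi_t(p)$ has a bit for each $a\in\mathcal A$ and $j\le J$. This bit is $1$ iff
$$M_{t,j}\,\varphi_{t-1}(p')=c_{t,j}\quad\text{for some }p'\text{ with }p\xrightarrow{a}p'.$$
Parity has Boolean formulae of quadratic length. Hence all these bits form a list of polynomial size. Each bit has modal depth at most $D$, so $p\sim_Dq$ implies equal types.

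We claim that if $p,q$ are $(d,t)$-bounded and $p\not\sim_tq$, then
$$\Pr[\varphi_t(p)=\varphi_t(q)]\le(d+1)^te^{-\lambda}.$$
This is vacuous for $t=0$. For $t>0$, by symmetry there is $p\xrightarrow{a}p'$ with $p'\not\sim_{t-1}q'$ for every $a$-successor $q'$ of $q$. By induction, $\varphi_{t-1}(p')$ differs from all the $\varphi_{t-1}(q')$, except with probability at most $d(d+1)^{t-1}e^{-\lambda}$. Fix choices below level $t$ for which it does.

The $j$-th test accepts $p'$ with probability $2^{-b}$. Given this, it accepts a particular $q'$ with probability $2^{-b}$. So bit $(a,j)$ separates $p$ from $q$ with probability at least
$$2^{-b}(1-d2^{-b})\ge 1/(8d).$$
All $J$ tests fail with probability at most $e^{-\lambda}$, which proves the claim.

Since $|Q|^2(d+1)^De^{-\lambda}<1$, one choice works for all pairs in $Q$. □

Substituting the definitions into one another would give exponential length. Instead we use fixed point variables to store their values. A stored value may be wrong on the processes that satisfy all definitions so far, but there the right value is known in advance.

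**Lemma 5** *Given a list of size $n$ and a type, one can compute in polynomial time a closed guarded νμ-formula of length $O(n^5)$ that holds exactly at the processes of that type.*

**Proof.** We may replace any $\gamma_i$ by its dual and exchange $g_i,\bar g_i$ in the later definitions. So it suffices to define $R_m$, where $R_j=G_1\cap\dots\cap G_j$ and $R_0$ is the set of all processes.

*Recovering exact values.* For $l\le j\le m$ take variables $x^j_l,y^j_l$. Call a valuation *$j$-correct* if, for every $l\le j$, the value of $x^j_l$ agrees with $G_l$ outside $R_j$, and that of $y^j_l$ agrees with $\overline{G_l}$ outside $R_j$.

Fix $j$ and such a valuation. For $l\le j$,
$$\begin{aligned}x^j_l\vee X&\text{ denotes }G_l&&\text{if }R_j\subseteq X\subseteq G_l,\\ y^j_l\wedge Y&\text{ denotes }\overline{G_l}&&\text{if }\overline{G_l}\subseteq Y\subseteq\overline{R_j}.\end{aligned}\tag{1}$$
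Write $\gamma[X,Y]_j$ for $\gamma$ with each $g_l$ replaced by $x^j_l\vee X$ and each $\bar g_l$ by $y^j_l\wedge Y$. For $0\le i\le j$ put
$$Z_i(X)=\mu z.\bigvee_{l\le i}\bar\gamma_l[X,z]_j,\qquad W_j=\nu w.\bigwedge_{1\le i\le j}\gamma_i[w,Z_{i-1}(w)]_j,\qquad W'_j=Z_j(W_j).$$
This is a truncated form of Bekić's elimination [2] for two unknowns.

First, if $R_j\subseteq X\subseteq R_i$, then $Z_i(X)$ denotes $\overline{R_i}$. By (1), $\overline{R_i}$ is a fixed point, so the least fixed point $Y$ is contained in it. If $Y$ contains $\overline{G_{l'}}$ for all $l'<l$, then by (1) the $l$-th disjunct denotes $\overline{G_l}$, so $Y$ contains this set too. Induction gives $Y=\overline{R_i}$.

Second, $W_j$ denotes $R_j$. By the preceding paragraph and (1), $R_j$ is a fixed point, so the greatest fixed point $X$ contains it. If $X\subseteq R_{i-1}$, then the $i$-th conjunct denotes $G_i$, so $X\subseteq R_i$. Induction gives $X=R_j$.

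Hence $W'_j$ denotes $\overline{R_j}$. For $j<m$ and $l\le j+1$, the formulae
$$E^j_l=\gamma_l[W_j,W'_j]_j,\qquad\bar E^j_l=\bar\gamma_l[W_j,W'_j]_j$$
therefore denote $G_l$ and $\overline{G_l}$ under every $j$-correct valuation. The formulae $W_j$ and $W'_j$ have lengths $O(n^2)$ and $O(n^3)$. So $E^j_l$ and $\bar E^j_l$ have length $O(|\gamma_l|n^3)$.

*Storing values.* For $1\le j\le m$ put $B_j=W_{j-1}\wedge E^{j-1}_j$ and $B'_j=W'_{j-1}\vee\bar E^{j-1}_j$. Under a $(j-1)$-correct valuation they denote $R_j$ and $\overline{R_j}$. Abbreviate
$$(v\leftarrow_jf;\,h)\;=\;\nu v.\big((B'_j\wedge f)\vee(B_j\wedge h)\big).$$
Define $H_m=\mathbf{tt}$ and, nesting to the right,
$$H_{j-1}=B_j\wedge\big(x^j_1\leftarrow_jE^{j-1}_1;\ y^j_1\leftarrow_j\bar E^{j-1}_1;\ \dots;\ x^j_j\leftarrow_jE^{j-1}_j;\ y^j_j\leftarrow_j\bar E^{j-1}_j;\ H_j\big).$$

Start with a $(j-1)$-correct valuation. From the outside inwards, give each of these $2j$ variables the value of its own fixed point formula. In $(v\leftarrow_jf;h)$, the formulae $f,B_j,B'_j$ contain no variable with superscript $j$. By the fixed point equation, the value of $v$ thus agrees with $f$ outside $R_j$ and with $h$ inside $R_j$.

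The resulting valuation is therefore $j$-correct, and $H_{j-1}$ denotes the intersection of $R_j$ with the value of $H_j$ under it. By downward induction, the closed formula $H_0$ denotes $R_m$.

Stage $j$ adds length $O(n^4+m|\gamma_j|n^3)$, for a total of $O(n^5)$. Every variable occurrence lies under the modality of a copy of some $\gamma_l$ or $\bar\gamma_l$ inside its binder, so $H_0$ is guarded. The only μ-variables are the copies of $z$, and none is free in a ν-subformula. □

**Theorem 6** *Let $Q$ be a finite set of $(d,D)$-bounded processes, where $d,D\ge1$, and let $p\in Q$. There is a closed guarded νμ-formula $f$, of length polynomial in $|\mathcal A|$, $d$, $D$ and $\log|Q|$, such that for all $q\in Q$,*
$$q\models f\iff q\sim_Dp.$$

**Proof.** Apply Lemma 5 to the list of Lemma 4 and the type of $p$. □

The set $Q$ need not be closed under transitions. Taking $Q=\{p,q\}$ gives the announced distinguishing formula. More generally, one fact of polynomial length excludes exponentially many hypotheses at once.

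## 3 Lower bounds

Large depth does not by itself force a large formula. Alternating automata count in binary [4], so a graph formula with $(\log N)^{O(1)}$ nodes separates $a^N.\mathbf0$ from $a^{N+1}.\mathbf0$. We show that such counting is impossible when one action can move a counter both ways.

Fix a graph formula with $k$ nodes, and strategies as in Proposition 2. As in formula size games [10], we follow a true and a false position together.

**Definition 7** *A* pair *is a triple $(x,r,s)$ such that node $x$ is true at $r$ and false at $s$. A* step *from it is made as follows.*

- *At $\vee$, take the child chosen by Eve at $(x,r)$. At $\wedge$, take the child chosen by Adam at $(x,s)$.*
- *At $\langle a\rangle$, Eve's strategy moves $r$, and we respond with any $a$-successor of $s$.*
- *At $[a]$, Adam's strategy moves $s$, and we respond with any $a$-successor of $r$.* □

Every step leads to a pair. In a pair, $r\ne s$, and $x$ is neither $\mathbf{tt}$ nor $\mathbf{ff}$. No sequence of steps is infinite, since it would give two plays with the same priorities and different winners.

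The *counter* $C_N$ has states $0,\dots,N$. State $0$ has no transition. For $i\ge1$, the transitions are $i\xrightarrow{a}j$ for all states $j$ with $|i-j|\le1$. The *height* of a pair $(x,r,s)$ is $\min(r,s)$. From every pair of positive height a step is possible, and it changes the height by at most one.

**Definition 8** *A* system *with* floor *$L\ge0$ is a set $S$ of pairs in $C_N$, all of height greater than $L$, such that:*

(i) *if $(x,r,s),(x,r',s')\in S$, then $(x,r,s')\in S$;*

(ii) *every step from a member of $S$ leads to a member of $S$ or to a pair of height $L$.*

*Its* top *$h(S)$ is the largest height in $S$, or $L$ if $S$ is empty.* □

The next lemma uses the two standard couplings of walks on a line, translation and reflection.

**Lemma 9** *Let $S$ be a system with floor $L$ and top $h>L+2k$. Then $S$ contains a pair $(x,r,N)$ with $r\ge h-2k$, and a pair $(y,N,s)$ with $s\ge h-2k$.*

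**Proof.** By symmetry between true and false, it suffices to find the first pair. Let $T_x$ and $F_x$ be the sets of true and false states occurring with $x$ in $S$. By (i), $S$ contains $\{x\}\times T_x\times F_x$.

We first show that some $(x,r,s)\in S$ has $h-k\le r<s$. Suppose not. Let $m(x)$ be the least element of $T_x$ that is at least $h-k$, when there is one. A member of $S$ of height $h$ has the form $(x_0,r,h)$ with $r>h$.

Given $(x_j,r,h-j)\in S$ with $r>h-j$ and $j<k$, replace $r$ by $m(x_j)$. By assumption this still exceeds $h-j$. Now make steps, responding to each move by the same displacement, or by staying at $N$ if that is impossible. The difference between the true and the false state never increases. It falls by at most one in a step and is never zero, so it stays positive.

Steps cannot go on forever, so the false state reaches $h-j-1$. At the first such moment we have $(x_{j+1},r',h-j-1)\in S$ with $h-j-1<r'<m(x_j)$. Thus $m(x_0)>\dots>m(x_k)$, which is impossible with $k$ nodes.

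So take $(y_0,r,s)\in S$ with $h-k\le r<s$. Given $(y_j,r-j,s)\in S$ with $s>r-j$ and $j<k$, replace $s$ by $s_j=\max F_{y_j}$. If $s_j=N$, we are done.

Otherwise make steps, responding to each move by the opposite displacement, until the true state first equals $r-j-1$. The sum of the two states is constant. Until that moment the false state is at most $s_j<N$, so the responses exist. The states never exchange their order. For that, they would have to be adjacent and the mover would have to step onto the other state. The response of staying still would then give a pair with equal states.

As before, that moment is reached. It gives $(y_{j+1},r-j-1,s_j+1)\in S$, so $\max F_{y_{j+1}}>\max F_{y_j}$. This cannot happen $k$ times. Hence some $s_j$ with $j<k$ equals $N$. □

Let $\pi(S)$ be the number of distinct priorities of nodes occurring in $S$. Let $\alpha(S)$ be the number of nodes occurring in members $(x,r,N)$, and $\beta(S)$ the number occurring in members $(x,N,s)$. If either of these two numbers is $0$, replace it by $1$.

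**Lemma 10** *Every system $S$ with floor $L$ satisfies $h(S)-L\le5k\,\pi(S)\,\alpha(S)\,\beta(S)$.*

**Proof.** Write $\pi,\alpha,\beta$ for the three numbers, and use induction on $\pi$. If $\pi=0$, then $S$ is empty. Otherwise let $P$ be the largest priority in $S$. By symmetry between the players, assume that $P$ is even.

Consider the graph on the false positions $(x,s)$ of members of $S$, with the edges induced by steps within $S$. Its paths follow Adam's winning strategy. Hence no cycle contains priority $P$. Let $\tau(x,s)$ be the largest number of positions of priority $P$ on a path starting at $(x,s)$. This finite number is a signature in the sense of [16].

Put $S_t=\{(x,r,s)\in S\mid\tau(x,s)\le t\}$. This is a system with floor $L$. Let $h_t$ be its top, with $h_{-1}=L$. The intervals $I_t=(h_{t-1},h_t]$, for $t\ge0$, partition $(L,h(S)]$.

Let $S'_t$ consist of the members of $S_t$ of height greater than $h_{t-1}+1$. It is a system with floor $h_{t-1}+1$. Priority $P$ does not occur in it, since a step from such a member would give a member of $S_{t-1}$ of height greater than $h_{t-1}$. Thus $\pi(S'_t)\le\pi-1$, and clearly $\beta(S'_t)\le\beta$.

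Let $Z$ be the set of nodes occurring in members $(x,r,N)$ of $S$. For $x\in Z$, let $\rho(x)$ be the largest such $r$. Put $a_t=|\{x\in Z\mid\rho(x)\in I_t\}|$, so that $\sum_ta_t\le\alpha$. Since $\tau$ depends only on the false position,
$$(x,r,N)\in S_t\quad\text{implies}\quad r\le\rho(x)\le h_t.\tag{2}$$

If $a_t\ge1$, then (2) gives $\alpha(S'_t)\le a_t$. By induction, $I_t$ has length at most $1+5k(\pi-1)a_t\beta$. These intervals have total length at most $\alpha+5k(\pi-1)\alpha\beta$.

If $a_t=0$, apply Lemma 9 to $S_t$ and use (2). Either $h_t\le L+2k$, or some $x\in Z$ has $h_t-2k\le\rho(x)\le h_t$. In the second case $\rho(x)\le h_{t-1}$, because $a_t=0$. So $I_t\subseteq(c,c+2k]$ for some $c\in\{L\}\cup\rho(Z)$. These intervals have total length at most $2k(\alpha+1)\le4k\alpha$.

The sum of the two totals is at most $5k\pi\alpha\beta$. □

**Theorem 11** *A graph formula with $k$ nodes has the same truth value at all states of $C_N$ greater than $5k^4$. In particular, for $N\ge2$ we have $N\not\sim_NN-1$, but every graph formula distinguishing these two states has at least $((N-1)/5)^{1/4}$ nodes.*

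**Proof.** The pairs of positive height form a system with floor $0$, and $\pi,\alpha,\beta\le k$. Apply Lemma 10. The formula $\langle a\rangle^{N-1}[a]\mathbf{ff}$ has depth $N$ and distinguishes the two states. □

The proof never uses the transitions of state $0$. We may therefore give that state $a$-transitions to $0$ and $1$, and a $b$-loop. For $N=2^n-1$, the result is the state graph of a safe Petri net with two places for each of $n$ bits. The net has $n$ increment transitions, $n$ decrement transitions, an idle transition and a test for zero. So *two inequivalent markings of a safe net with $O(n)$ places and transitions may have no distinguishing graph formula of size $2^{o(n)}$.*

**Proposition 12** *For $d\ge3$ there are processes over one action, with at most $d$ successors at every state, that differ within $\log_2d+3$ steps and are not distinguished by any graph formula with fewer than $d-1$ nodes.*

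**Proof.** Put $m=d-1$. Let $V_0=\{\mathbf0\}$ and $V_{t+1}=\{\sum_{v\in X}a.v\mid X\subseteq V_t\}$. The members of $V_t$ are pairwise unrelated by $\sim_t$, and $|V_t|\ge2^t$. For the least $t$ with $|V_t|\ge m$, choose distinct $v_1,\dots,v_m\in V_t$. Define
$$u=\sum_ja.v_j,\qquad u_i=\sum_{j\ne i}a.v_j,\qquad q=\sum_ia.u_i,\qquad p=q+a.u.$$
Then $p\not\sim_{t+2}q$ and $t+2\le\log_2d+3$, and the branching is at most $d$.

For each $\langle a\rangle$-node true at $u$ and each $[a]$-node false at $u$, mark one successor witnessing this. With fewer than $m$ nodes, some $v_i$ is unmarked. Then $u$ and $u_i$ agree on all modal nodes. The values of the modal nodes at a state determine the values of all nodes there, so $u$ and $u_i$ agree on all nodes. Hence $p$ and $q$ agree on all modal nodes, and so on the root. □

**Corollary 13** *Fix $\mathcal A$. Let $\ell(d,D)$ be the maximum, over $(d,D)$-bounded processes $p\not\sim_Dq$, of the least length of a closed formula distinguishing them. For $d\ge3$ and $D\ge\log_2d+3$,*
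$$\max\{d-1,\ ((D-1)/5)^{1/4}\}\ \le\ \ell(d,D)\ \le\ (d+D)^{O(1)}.$$

**Proof.** By Theorem 6, Theorem 11 and Proposition 12. □

The formulae of Theorem 6 place μ inside ν, which [12] does not admit. In general this cannot be avoided.

**Theorem 14** *For every $h$ there is a transition system with $5h+2$ states, $5h+1$ actions and at most $4$ successors per state and action, with the following property. Two of its states differ within $3h+1$ steps, but every closed alternation-free formula distinguishing them has length at least $2^h$.*

**Proof.** The states are $\omega$, $t_0$, and $t_i,u_i,u'_i,v_i,v'_i$ for $1\le i\le h$. Each state $c\ne\omega$ is also an action. Put
$$X(t_0)=\emptyset,\qquad X(t_i)=\{u_i,u'_i\},$$
$$X(u_i)=X(u'_i)=\{t_{i-1},v_i,v'_i\},\qquad X(v_i)=X(v'_i)=\{t_{i-1}\}.$$
At every state other than $c$, the set of $c$-successors is $X(c)\cup\{\omega\}$. At $c$ itself it is $\{\omega\}$ if $c$ is some $v_i$ or $v'_i$, and $X(c)$ otherwise. Induction gives $t_i\not\sim_{3i+1}\omega$.

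Let an alternation-free formula distinguish $t_h$ and $\omega$. We consider sequences of steps starting at its root with these two states.

Suppose a pair with states $c,\omega$ has a modal node. The action must be $c$, since the other successor sets coincide. The $c$-successors of $c$ are those of $\omega$ with one element missing, so the strategy must move $\omega$ to that element. There are two cases for $i\ge1$.

- If $c$ is $t_i$, $u_i$ or $u'_i$, then $\omega$ keeps its side of the pair, and we choose the other state in $X(c)$.
- If $c$ is $v_i$ or $v'_i$, then the new states are $t_{i-1}$ and $\omega$, and $\omega$ has changed sides.

Call a node *positive* if it is true at $\omega$, and *negative* otherwise. The sign changes only in steps of the second kind.

Suppose the sequence jumps to a binder $y$. Since its previous visit to $y$, it has stayed in the subtree of $y$. The side holding $\omega$ at $y$ has thus completed a cycle from $(y,\omega)$ to itself, following a positional winning strategy. The largest priority on this cycle is that of $y$. So $y$ is a positive ν-binder or a negative μ-binder.

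Call the variables of such binders *live*, and give them the sign of their binder. Call a node *sealed* if no live variable of its own sign is free in it. A sequence cannot leave the subtree of a sealed node before the sign changes.

We claim that if a sequence reaches a sealed node $x$ with states $t_i,\omega$, then the subtree of $x$ has at least $2^i$ nodes. The root is sealed, so this proves the theorem. The case $i=0$ is trivial. Let $i>0$, and by symmetry let $x$ be positive.

Continue through the modal step for $t_i$, choosing $u_i$ or $u'_i$, and then through the next modal step. The two choices lead to positive nodes $x_1,x_2$ in the subtree of $x$. If both are sealed, choose the state $t_{i-1}$ on arrival at each.

Otherwise one of them, say $x_1$, has a free ν-variable. On arrival at $x_1$ choose $v_i$ or $v'_i$, and continue through the next modal step. This gives negative nodes $y_1,y_2$ in the subtree of $x$, both with the state $t_{i-1}$. We show that they are sealed.

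Suppose that a live μ-variable $z$ is free in $y_1$. Every node on the tree path from $x$ to the parent of $y_1$ has been visited since $x$, and so is positive. The binder of $z$ is negative. It therefore lies above $x$, and $z$ is free in every node on that path.

Let $y$ be the topmost node visited between $x_1$ and $y_1$. It is an ancestor of $y_1$ and lies on that path. Either $y=x_1$, or $y$ was reached by a jump and is a ν-binder. In the first case $x_1$, and in the second the body of $y$, has both $z$ and a ν-variable free. This contradicts alternation-freeness. The same argument applies to $y_2$.

In either case we have two sealed nodes below $x$, reached with the state $t_{i-1}$. Their parents carry the actions $u_i,u'_i$ or the actions $v_i,v'_i$. A sequence from the root visits every ancestor of its last node, and no sequence uses both of these actions. So the two subtrees are disjoint, and the claim follows by induction. □

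## 4 Synthesis algorithm

**Definition 15** *An* effective class *assigns a process $p_\sigma$ over $\mathcal A$ to each binary string $\sigma$. Complete lists of successors must be computable for all reachable states. For some polynomial $\delta\ge1$, the process $p_\sigma$ must be $(\delta(n),n)$-bounded whenever $|\sigma|\le n$.* □

Ill-formed strings may denote $\mathbf0$. Labelled Petri nets form an effective class, because a marking has at most as many successors as the net has transitions.

CCS with parallel composition and restriction also forms one, provided that constants occur only under prefixes in the defining equations. Indeed, a description of length $n$ starts with $O(n^2)$ prefixes not guarded by another prefix. Each transition exposes $O(n^2)$ more, and each transition is determined by at most two of them.

The algorithm combines identification by enumeration [8] with the formulae of Section 2. Strings are ordered by length and then lexicographically.

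**Algorithm 1 (Synthesis from short facts)**

**Input:** *Answers to questions "does the target $p_o$ satisfy $f$?". Given an enumeration of all facts as in [12], the algorithm instead waits until $f$ or its negation appears.*

**Output:** *A sequence of processes $q_1,q_2,\dots$.*

**Round $n$:**

1. *Put $Q=\{p_\sigma\mid|\sigma|\le n\}$, $d=\delta(n)$ and $D=n$. Search the choices in the proof of Lemma 4 for a list $\gamma_1,\dots,\gamma_m$ with the stated property.*
2. *For $i=1,\dots,m$, use Lemma 5 to express that $\gamma_1,\dots,\gamma_{i-1}$ have the values already found and that $\gamma_i$ is true. Ask this formula, and record the answer as the value of $\gamma_i$.*
3. *Output as $q_n$ the first member of $Q$ with the recorded type, or $\mathbf0$ if there is none.* □

**Theorem 16** *Let $p_o=p_\sigma$ belong to an effective class.*

(i) *Every round terminates. The number and the lengths of the questions up to round $n$ are polynomial in $n$ and $|\mathcal A|$.*

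(ii) *$q_n\sim_np_o$ for all $n\ge|\sigma|$.*

(iii) *The output converges in the limit to a process strongly equivalent to $p_o$.*

**Proof.** (i) Types and $\sim_n$ are computable on $Q$, since they depend on finite unfoldings. The search succeeds by Lemma 4. The bounds follow from Lemmas 4 and 5, because $\log_2|Q|\le n+1$.

(ii) By induction on $i$, the recorded values are those of $p_o$. As $p_o\in Q$, the members of $Q$ with this type are exactly those related to $p_o$ by $\sim_n$.

(iii) Let $\sigma^*$ be the first string with $p_{\sigma^*}\sim p_o$. By Proposition 1, for all large $n$ none of the finitely many earlier strings denotes a process related to $p_o$ by $\sim_n$. From then on the output is $p_{\sigma^*}$. □

The theorem bounds the information supplied to the algorithm. Its running time is not polynomial. Unlike in [12], its intermediate outputs need not satisfy the facts that it skips.

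## 5 Conclusion

For a fixed alphabet, and in the range of Corollary 13, branching and depth determine the worst-case length of a distinguishing fact up to a polynomial. State explosion alone does not make facts long. A difference that appears only after exponentially many steps can do so, whatever fixed points are used.

The exponents in the upper and lower bounds are far apart. We also leave open whether Theorem 14 has an analogue over a fixed alphabet with unrestricted number of states, and whether Theorem 11 has one for deterministic processes with polynomially many states.
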